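\documentclass[fleqn,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\damp}{\delta_{\mathrm{AMP}}}
\newcommand{\eamp}{e_{\mathrm{AMP}}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Convex Programs with Weakly Convex Penalties Reach the Message Passing Threshold in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly convex penalty can be added to a least squares term without destroying convexity. We study how well such convex programs can recover a signal with independent entries of known distribution from $m\approx\delta n$ Gaussian measurements, where $\delta<1$. We construct penalties that depend on the measurement matrix but not on the observations, can be evaluated in polynomial time, and make the cost strongly convex. For sparse signals, they give exact noiseless recovery, and nearly the oracle estimate in weak noise, whenever $\delta$ exceeds both the fraction of non-zeros and the threshold of Bayesian approximate message passing. If the columns of the matrix are rescaled at random, exceeding the fraction of non-zeros is enough. For signals over a finite alphabet, above the message passing threshold and at every sufficiently small fixed noise level, the minimizer is asymptotically Bayes optimal. Thus the known barriers for convex penalties do not extend to convex costs. The Douglas-Rachford algorithm solves these problems at a linear rate that does not depend on the dimension.
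\end{abstract}

\section{Introduction}
A common way to estimate $\bar x\in\R^n$ from $y=H\bar x+u\in\R^m$ is to solve
\begin{equation}\label{eqn:problem}
\hat x=\arg\min_x\bigl\{h(x)=f(x)+g(x)\bigr\},\qquad f(x)=\tfrac12\|y-Hx\|^2 .
\end{equation}
Here $\|\cdot\|$ denotes the Euclidean or the operator norm. A function is $\rho$-weakly convex if adding $\frac\rho2\|x\|^2$ makes it convex, and $s$-strongly convex if it remains convex after subtracting $\frac s2\|x\|^2$.

Bayram and Selesnick \cite{bay15} study the Douglas-Rachford algorithm for a weakly convex $g$ whose non-convexity is offset by a strongly convex $f$. Their main example is built from the firm-threshold penalty
\begin{equation}
P_{\tau,\rho}(t)=\begin{cases}\tau|t|-\rho t^2/2,& |t|\le\tau/\rho,\\ \tau^2/(2\rho),&|t|>\tau/\rho.\end{cases}
\end{equation}
The purpose of this formulation is to estimate better than convex penalties do while still solving a convex problem. However, $f$ is not strongly convex when $m<n$, and this is where convex penalties are known to fall well short of other efficient methods \cite{cel22}. In this paper, we show that the missing strong convexity can be supplied by the penalty, without disturbing the signals of interest.

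\subsection*{The Message Passing Benchmark}
We let $n\to\infty$ with $m/n\to\delta\in(0,1)$. Unless stated otherwise, the entries of $H$ are $\mathcal N(0,1/m)$, those of $u$ are $\mathcal N(0,\sigma^2)$, and those of $\bar x$ are copies of a non-constant random variable $X$ with finite variance. All of these are independent. We write `w.h.p.' for `with probability tending to one'.

Let $\mmse(\omega)$ be the least mean squared error in estimating $X$ from $X+\omega Z$, where $Z$ is standard normal. Define
\begin{equation}\label{eqn:SE}
\omega_0^2=\sigma^2+\E X^2/\delta,\qquad \omega_{j+1}^2=\sigma^2+\mmse(\omega_j)/\delta .
\end{equation}
This sequence is non-increasing. The error and the threshold of Bayesian approximate message passing (AMP) are
\begin{equation}
\eamp(\sigma)=\lim_j\mmse(\omega_j),\qquad \damp=\sup_{\omega>0}\frac{\mmse(\omega)}{\omega^2}.
\end{equation}
Observe that $\eamp(0)=0$ if $\delta>\damp$. The threshold $\damp$ can be much lower than the Donoho-Tanner threshold of $\ell_1$ minimization \cite{don09}. For a Bernoulli-Gaussian signal with $40\%$ non-zeros, the two are about $0.59$ and $0.75$ \cite{krz12}.

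\subsection*{Convex Programs that Reach the Benchmark}
\begin{defn}\label{def:adm}
A penalty $g$ (one for each $n$) is \emph{admissible} if the following hold.
\begin{enumerate}[(i)]
\item It is determined by $H$ and the parameters $\delta$, $\sigma$ and the law of $X$. In particular, it does not depend on $y$.
\item W.h.p., $\frac12\|Hx\|^2+g(x)$ is $s$-strongly convex, with $s>0$ independent of $n$.
\item W.h.p., its value and a subgradient can be computed to accuracy $\varepsilon$, at any interior point $x$ of its domain, in time polynomial in $n$, $\log(1/\varepsilon)$ and $\log(2+\|x\|)$. We count arithmetic operations and evaluations of finitely many scalar functions that do not depend on $n$.
\end{enumerate}
\end{defn}
By (ii), $g$ is $\|H\|^2$-weakly convex and $f+\theta g$ is strongly convex for every $y$ and every $0<\theta\le1$. The observations enter this cost only through a linear term.

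Our first result concerns sparse signals. Let $x^\circ$ denote the \emph{oracle estimate}, that is, the least squares fit to $y$ over the true support of $\bar x$.

\begin{prop}\label{prop:sparse}
Suppose $p=\Pb(X\ne0)$ and $\max(p,\damp)<\delta<1$. For every $0<\varepsilon<1$, there exist an admissible $g$ and positive constants $\sigma_0$, $C_0$, $C_1$ with $C_0\sigma_0\le1$, such that the following hold.
\begin{enumerate}[(a)]
\item W.h.p., $\bar x$ is the unique solution of the convex problem $\min\{g(x):Hx=H\bar x\}$.
\item For each fixed $0<\sigma\le\sigma_0$, the minimizer of $f+C_0\sigma g$ satisfies $\|\hat x-x^\circ\|\le\varepsilon\sigma\sqrt n$ w.h.p.
\item Suppose the non-zero values of $X$ are bounded away from zero. Then w.h.p., simultaneously for all $u\in\R^m$, the minimizer of $f+g$ satisfies $\|\hat x-\bar x\|\le C_1\|u\|$.
\end{enumerate}
\end{prop}
For comparison, the error $\|x^\circ-\bar x\|^2/n$ of the oracle tends to $\sigma^2p\delta/(\delta-p)$. Part (c) with $u=0$ says that the penalty causes no bias at all.

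If we may choose the norms of the columns, the condition $\delta>\damp$ disappears.

\begin{prop}\label{prop:limit}
For $0<p<\delta<1$, there exists $M=M(p,\delta)$ with the following property. Replace $H$ by $H\Lambda$, where $\Lambda$ is diagonal and the $\log\Lambda_{ii}$ are independent and uniform on $[0,M]$. Then the conclusions of Prop.~\ref{prop:sparse} hold for every $X$ with $\Pb(X\ne0)=p$.
\end{prop}
When the non-zero entries have a density, no method recovers $\bar x$ for $\delta<p$ \cite{wu12}. Therefore, a polynomial-time convex program attains the information-theoretic threshold of compressed sensing.

For finite alphabets, we obtain the optimal error itself, at a fixed noise level.

\begin{prop}\label{prop:bayes}
Suppose $X$ takes finitely many values and $\damp<\delta<1$. There exists $\sigma_0>0$ such that for each $0<\sigma\le\sigma_0$, some admissible $g$ gives $\|\hat x-\bar x\|^2/n\to\eamp(\sigma)$ in probability. This limit equals the asymptotic mean squared error of the posterior mean $\E[\bar x\,|\,y,H]$.
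\end{prop}

Without any condition on the noise level or the threshold, we match AMP up to an explicit term.

\begin{prop}\label{prop:any}
For every $X$, $0<\delta<1$, $\sigma\ge0$ and $\varepsilon>0$, some admissible $g$ gives, w.h.p.,
\begin{equation}
\frac1n\|\hat x-\bar x\|^2\le\eamp(\sigma)+\frac{\delta^2\sigma^2}{1-\delta}+\varepsilon .
\end{equation}
\end{prop}

Finally, although $f$ is not strongly convex, the Douglas-Rachford iterations need no modification. Let $J_{\alpha g}(z)$ denote the minimizer of $g(x)+\|x-z\|^2/(2\alpha)$.

\begin{prop}\label{prop:DR}
Let $H$ be any non-zero matrix, let $g$ be proper and lower semicontinuous, and suppose $f+g$ is $s$-strongly convex. For $0<\alpha\le1/(2\|H\|^2)$ and $0<\lambda<1$, let
\begin{equation}\label{eqn:DR}
z^{j+1}=\bigl((1-\lambda)I+\lambda(2J_{\alpha g}-I)(2J_{\alpha f}-I)\bigr)(z^j),\qquad x^j=J_{\alpha f}(z^j).
\end{equation}
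Then $\|x^j-\hat x\|^2\le\frac43\bigl(1-\lambda(1-\lambda)\min(1,2\alpha s)\bigr)^j\,\|x^0-\hat x\|^2$.
\end{prop}

\subsection*{Related Work and Contribution}
Separable penalties that keep the cost convex are designed in \cite{sel14}. Their limitations for ill-conditioned $H$ led to the non-separable penalties in \cite{sel16,sel17}. With its standard parameters, the generalized minimax-concave penalty of \cite{sel17} is $\|x\|_1$ minus a function of $Hx$. The resulting estimate minimizes $\|x\|_1$ over $\hat x+\ker H$, so it can equal $\bar x$ only if $\ell_1$ minimization also finds $\bar x$. Oracle properties for costs that are not convex can be found in \cite{car20}.

On the negative side, Bellec \cite{bel18} bounds the bias of convex penalties from below. Celentano and Montanari \cite{cel22} show that symmetric convex penalties chosen independently of $H$ in general reach neither the error nor the threshold of AMP, already for a finite alphabet. Limits of convex regularization for rotationally invariant designs are studied in \cite{tan26}. As far as we are aware, no tractable convex problem of the form \eqref{eqn:problem} was known to close these gaps.

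The closest positive results are the following. The posterior mean solves a penalized least squares problem \cite{gri13}, but that penalty is defined through an $n$-dimensional integral. The Thouless-Anderson-Palmer (TAP) free energy is explicit and has a Bayes optimal local minimizer that AMP finds in its successful regime \cite{cel23}, but in general only local convexity is available. Semidefinite programs can simulate AMP \cite{ivk24}, but they are not of the form \eqref{eqn:problem}. The threshold $\delta=p$ is reached in \cite{krz12,don13} by running AMP on spatially coupled matrices.

We use several known ideas. Writing a layered map as the minimizer of an energy with geometrically decreasing weights goes back to \cite{xie03}; see \cite{zac19} for convex energies and \cite{gu20} for the use of Fenchel-Young gaps. Correcting a data-consistent estimate within $\ker H$ appears in \cite{sch19}. The scaling in Prop.~\ref{prop:limit} is modeled on the power allocation in \cite{jos14}, and the function $r$ in Section~\ref{sec:bayes} is the TAP penalty with a frozen variance. Convergence of \eqref{eqn:DR} to stationary points for smooth $f$ is known \cite{the20}, and Prop.~\ref{prop:DR} only records the rate in our setting.

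Our contribution has two steps. We feed the layered energy with $Hx$ in place of $y$, which turns it into a penalty that preserves convexity. We then join it to a separable penalty so that it is inactive near typical signals. The second step is what yields exact statements from a fixed number of AMP iterations.

\subsection*{Outline}
Section~\ref{sec:decoder} converts decoders into penalties and proves Prop.~\ref{prop:any}. Section~\ref{sec:complete} contains the main construction. We apply it to sparse signals in Section~\ref{sec:sparse} and to finite alphabets in Section~\ref{sec:bayes}. Section~\ref{sec:DR} treats the algorithm, and Section~\ref{sec:outlook} discusses limitations.

\section{Turning a Decoder into a Penalty (Proof of Prop.~\ref{prop:any})}\label{sec:decoder}
We will use standard facts on Gaussian matrices \cite{fou13}. In particular, w.h.p., $\|H\|\le B_0:=2+\delta^{-1/2}$, the rank of $H$ is $m$, and the pseudo-inverse $H^+$ has bounded norm.

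\subsection{Shifting the Quadratic Through Several Layers}
\begin{defn}
A map $\Delta:\R^m\to\R^n$ is a \emph{$(T,B)$-decoder} if $\Delta(w_0)=v_{T+1}$, where
\begin{equation}\label{eqn:layers}
v_j=A_j(w_0,\dots,w_{j-1})\quad(1\le j\le T+1),\qquad w_j=\eta_j(v_j)\quad(1\le j\le T).
\end{equation}
Here $A_j$ is linear with $\|A_j\|\le B$, and $\eta_j:\R\to\R$ is $B$-Lipschitz and acts entrywise.
\end{defn}
The Lipschitz constant of $\Delta$ is bounded in terms of $T$ and $B$. The next lemma applies the quadratic shift of \cite{bay15} repeatedly, with each layer borrowing convexity from the preceding ones.

\begin{lem}\label{lem:G}
There exist $s_0,L>0$, depending only on $T$ and $B$, such that for every $(T,B)$-decoder, every matrix $H$ and every $0<s\le s_0$, there is a function $G$ for which $\frac12\|Hx\|^2+G(x)$ is $s$-strongly convex and
\begin{equation}\label{eqn:G}
\frac{s}{1+Ls}\,\|x-\Delta(Hx)\|^2\le G(x)\le s\,\|x-\Delta(Hx)\|^2 .
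\end{equation}
Evaluating $G$ and $\nabla G$ amounts to minimizing a smooth strongly convex function whose condition number is bounded in terms of $T$ and $B$.
\begin{proof}
Replace $\eta_j(t)$ by $\eta_j(t)+(B+1)t$, and subtract the added linear term in the later maps $A_i$. This does not change $\Delta$. After enlarging $B$ to a constant that depends only on $T$ and the original $B$, we may thus assume that all difference quotients of $\eta_j$ lie in $[1,B]$.

Let $\Theta_j$ be a primitive of $\eta_j$ and let $\Theta_j^*$ be its convex conjugate. Then $\Theta_j^*$ is $(1/B)$-strongly convex with a $1$-Lipschitz derivative. Set
\begin{equation}
D_j(w,v)=\sum_i\bigl(\Theta_j^*(w_i)+\Theta_j(v_i)-w_iv_i\bigr).
\end{equation}
As a function of $w$, this has its minimum value $0$ at $\eta_j(v)$, so that
\begin{equation}\label{eqn:gap}
D_j(w,v)\ge\|w-\eta_j(v)\|^2/(2B).
\end{equation}
Also, $D_j(w,v)-\|w\|^2/(4B)+B\|v\|^2$ is jointly convex, because $w^2/(4B)-wv+Bv^2$ is a square.

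Now regard $w_0,\dots,w_T$ as free variables, with $v_j$ given by the first equation in \eqref{eqn:layers}. Let $\mu_j=(8B^4)^{-j}$ and $c_j=\mu_{j-1}/(4B^3)$. We claim that
\begin{equation}
\Gamma_j=\tfrac12\|w_0\|^2+\sum_{i=1}^jc_iD_i(w_i,v_i)
\end{equation}
is $\mu_j$-strongly convex in $(w_0,\dots,w_j)$. This holds for $j=0$. Adding the $j$-th term reduces the modulus in the earlier variables by at most $2c_jB^3=\mu_{j-1}/2$, and it provides the modulus $c_j/(2B)=\mu_j$ in $w_j$. The claim follows.

Let $s_0=\mu_T/(4B^2)$. Since $\|x-v\|^2=\frac12\|x\|^2-\|v\|^2+\frac12\|x-2v\|^2$, the function
\begin{equation}\label{eqn:joint}
\Gamma_T+s\|x-v_{T+1}\|^2-\frac s2\|x\|^2-\frac{\mu_T}4\sum_{j=0}^T\|w_j\|^2
\end{equation}
is jointly convex. Put $w_0=Hx$ and define
\begin{equation}\label{eqn:defG}
G(x)=\min_{w_1,\dots,w_T}\ \sum_{j=1}^Tc_jD_j(w_j,v_j)+s\|x-v_{T+1}\|^2 .
\end{equation}
Partial minimization preserves convexity, so $\frac12\|Hx\|^2+G$ is $s$-strongly convex. By \eqref{eqn:joint}, the objective in \eqref{eqn:defG} is $(\mu_T/2)$-strongly convex in $w_1,\dots,w_T$. Its gradient in these variables is Lipschitz with a constant depending only on $T$ and $B$. Its gradient in $x$, at the minimizer, is $\nabla G(x)$.

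The choice $w_j=\eta_j(v_j)$ gives the upper bound in \eqref{eqn:G}. For any other choice, let $e=v_{T+1}-\Delta(Hx)$. Propagating the errors $w_j-\eta_j(v_j)$ through the Lipschitz layers and using \eqref{eqn:gap}, we get $\|e\|^2\le L\sum_jc_jD_j$ for some $L=L(T,B)$. Minimizing $\|e\|^2/L+s\|x-\Delta(Hx)-e\|^2$ over $e$ gives the lower bound.
\end{proof}
\end{lem}

\subsection{Decoders from Message Passing}
Let $\eta_0,\eta_1,\dots$ be Lipschitz and continuously differentiable. Define jointly Gaussian centered variables $Z_j$, independent of $X$, by the recursion
\begin{equation}\label{eqn:cov}
\E Z_iZ_j=\sigma^2+\delta^{-1}\E(X-X_i)(X-X_j),\qquad X_0=0,\quad X_{j+1}=\eta_j(X+Z_j).
\end{equation}
Let $b_j=\delta^{-1}\E\eta_j'(X+Z_j)$. Starting from $x^0=0$ and $z^0=y$, AMP computes
\begin{equation}\label{eqn:AMP}
v^j=x^j+H^Tz^j,\qquad x^{j+1}=\eta_j(v^j),\qquad z^{j+1}=y-Hx^{j+1}+b_jz^j .
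\end{equation}
We recall the state evolution theorem.

\begin{lem}\cite{bay11,ber20}\label{lem:SE}
For fixed $j$, the empirical distribution of the rows of $(\bar x,v^0,\dots,v^j)$ converges in probability, in the $2$-Wasserstein distance, to the law of $(X,X+Z_0,\dots,X+Z_j)$. Also, $\langle z^i,z^j\rangle/m\to\E Z_iZ_j$ in probability.
\end{lem}

\begin{lem}\label{lem:dec}
For $\sigma\ge0$ and $\varepsilon>0$, there are constants $T$, $B$ and a map $\Delta$ determined by $H$ which, w.h.p., is a $(T,B)$-decoder with $\|\Delta(y)-\bar x\|^2/n\le\eamp(\sigma)+\varepsilon$.
\begin{proof}
Choose $T$ with $\mmse(\omega_{T-1})<\eamp(\sigma)+\varepsilon$. The function $\mmse$ is continuous, and smooth compactly supported functions approximate each scalar posterior mean in mean square. We can therefore choose such functions $\eta_0,\dots,\eta_{T-1}$ with $\E(X-X_T)^2<\eamp(\sigma)+\varepsilon$. Let $\Delta(y)=x^T$. In \eqref{eqn:AMP}, $v^j$ is a linear function of $(y,x^1,\dots,x^j)$, whose norm is bounded when $\|H\|\le B_0$. Lemma~\ref{lem:SE} gives the error.
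\end{proof}
\end{lem}
For these decoders, \eqref{eqn:defG} has $Tn$ variables. Solving it by gradient descent shows that $G$ satisfies Defn.~\ref{def:adm}(iii).

\subsection{Proof of Prop.~\ref{prop:any}}
Take $\Delta$ from Lemma~\ref{lem:dec} with accuracy $\varepsilon/2$, and let $g=G$, which is admissible for each $s\le s_0$. Let $x^p$ be the projection of $\Delta(y)$ onto $V=\{x:Hx=y\}$. Then $x^p-\bar x$ is the orthogonal sum of $H^+u$ and the projection of $\Delta(y)-\bar x$ onto $\ker H$. Hence
\begin{equation}\label{eqn:xp}
\|x^p-\bar x\|^2\le\|\Delta(y)-\bar x\|^2+\|H^+u\|^2 .
\end{equation}
By the Marchenko-Pastur law, $\|H^+u\|^2/n\to\delta^2\sigma^2/(1-\delta)$. In particular, $a:=\|x^p-\Delta(y)\|=O(\sqrt n)$ w.h.p.

By \eqref{eqn:G}, $h(\hat x)\le h(x^p)\le sa^2$. Using \eqref{eqn:G} again,
\begin{equation}
\|y-H\hat x\|\le\sqrt{2s}\,a,\qquad\|\hat x-\Delta(H\hat x)\|\le\sqrt{1+Ls}\;a .
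\end{equation}
Let $x'$ be the projection of $\hat x$ onto $V$. Since $H^+$ is bounded and $\Delta$ is Lipschitz, $\|x'-\hat x\|=O(\sqrt s)a$ and $\|x'-\Delta(y)\|\le(1+O(\sqrt s))a$. By Pythagoras' theorem, $\|x'-x^p\|^2=O(\sqrt s)a^2$. Thus $\|\hat x-x^p\|=O(s^{1/4}\sqrt n)$, and the claim follows from \eqref{eqn:xp} for small $s$. \qed

\section{Restoring Strong Convexity}\label{sec:complete}
The function $G$ does not vanish at $\bar x$, and making it smaller there costs more layers and hence a smaller modulus. We now arrange that $G$ is used only away from typical signals. Near such signals, a separable function will provide the curvature.

\subsection{Two Auxiliary Facts}
\begin{lem}\label{lem:local}
Let $\phi$ be continuous on an open convex set. Suppose that for each point $x$, there is a convex function on a ball around $x$ that lies below $\phi$ and equals $\phi$ at $x$. Then $\phi$ is convex.
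\begin{proof}
Restrict $\phi$ to a segment and subtract the chord. If the maximum is positive, consider the leftmost maximizer, which is an interior point. The convex minorant has a local maximum there, so it is constant nearby. Then nearby points on the left are also maximizers, a contradiction.
\end{proof}
\end{lem}

\begin{lem}\label{lem:NSP}
For $0<\kappa<\delta$, there exists $C\ge1$ such that w.h.p., for all $d\in\R^n$ and all index sets $U$ with $|U|\le\kappa n$,
\begin{equation}\label{eqn:NSP}
\|d\|\le C\bigl(\|Hd\|+\|d_{U^c}\|_1/\sqrt n\bigr).
\end{equation}
\begin{proof}
Fix $\kappa<\kappa'<\delta$ and let $k=\lceil\kappa'n\rceil$. For a fixed unit vector $d$, we have $\Pb(\|Hd\|\le\zeta)\le(2\zeta)^m$. The $k$-sparse unit vectors have a net of mesh $\zeta/(2B_0)$ with at most $2^n(1+4B_0/\zeta)^k$ points. Since $\kappa'<\delta$, a union bound with a small constant $\zeta$ shows that, w.h.p., $\|Hd\|\ge\zeta\|d\|/2$ for all $k$-sparse $d$.

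For general $d$, enlarge $U$ to a set $W$ of size $k$ by adding the largest remaining entries. Then $\|d_{W^c}\|\le\|d_{U^c}\|_1/\sqrt{(\kappa'-\kappa)n}$ and $\|d_W\|\le(2/\zeta)(\|Hd\|+B_0\|d_{W^c}\|)$.
\end{proof}
\end{lem}

\subsection{The Construction}
Let $\A\subset\R$ be finite, and let $\ell$ be the least distance between its points, with $\ell=\infty$ for a single point. Suppose $p:=\Pb(X\notin\A)<\kappa<\delta$. Take $C$ from Lemma~\ref{lem:NSP} and set $K=8C^2$.

For $\gamma>0$ with $2(K+1)\gamma\le\ell$, define a $C^1$ function $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and
\begin{equation}
\psi''=K\ \text{ on }(0,\gamma),\qquad\psi''=-1\ \text{ on }(\gamma,(K+1)\gamma),\qquad\psi''=0\ \text{ afterwards}.
\end{equation}
Thus $0\le\psi'\le K\gamma$, and $\psi$ is constant beyond $(K+1)\gamma$. The function
\begin{equation}
\Psi(x)=\sum_i\psi\bigl(\dist(x_i,\A)\bigr)
\end{equation}
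is separable and $1$-weakly convex.

\begin{prop}\label{prop:F}
In this setting, suppose $\delta>\damp$. There exist constants $0<\rho\le1/(2K)$ and $c>0$, and an admissible function $F$, none of which depend on $\sigma$, such that w.h.p.,
\begin{enumerate}[(a)]
\item $\frac12\|Hx\|^2+F(x)$ is $3\rho$-strongly convex on $\R^n$;
\item $F\ge\rho\Psi$ everywhere, with equality whenever $\|x-\bar x\|\le c\sqrt n$.
\end{enumerate}
\begin{proof}
By Lemma~\ref{lem:dec} with zero noise, there is a decoder such that, w.h.p.,
\begin{equation}\label{eqn:acc}
4\|\bar x-\Delta(H\bar x)\|^2/\gamma^2\le(\kappa-p)n/4 .
\end{equation}
Take $G$ from Lemma~\ref{lem:G} with $s=s_0$. We count the entries that are far from $\A$ by
\begin{equation}
N(x)=\sum_i\Bigl(1-\bigl(1-\dist(x_i,\A)/\gamma\bigr)_+^2\Bigr).
\end{equation}
Each term lies in $[0,1]$, vanishes on $\A$, and equals $1$ at distance at least $\gamma$ from $\A$. Each term is also $(2/\gamma)$-Lipschitz and $(2/\gamma^2)$-weakly convex. Let $\rho=\min(1/(2K),s/8)$ and
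\begin{equation}\label{eqn:F}
F(x)=\rho\Psi(x)+\max\Bigl\{0,\ G(x)+\frac{s\gamma^2}4\bigl(N(x)-\kappa n\bigr)\Bigr\}.
\end{equation}

(a) We apply Lemma~\ref{lem:local} to $\frac12\|Hx\|^2+F-\frac{3\rho}2\|x\|^2$. At a given $x$, we obtain a minorant by keeping only an entry that attains the maximum in \eqref{eqn:F}.

Suppose the second entry attains it. The sum of this entry, $\rho\Psi$ and $\frac12\|Hx\|^2$ is strongly convex on $\R^n$ with modulus $s-s/2-\rho\ge3\rho$, as required.

Suppose the first entry attains it. Since $G\ge0$, we have $N(x)\le\kappa n$. Hence $U=\{i:\dist(x_i,\A)\ge\gamma\}$ has at most $\kappa n$ elements. For $z$ near $x$, the function $\Psi(z)-\frac K2\|z_{U^c}\|^2+\frac12\|z\|^2$ is convex. From \eqref{eqn:NSP} we get $\|d\|^2\le2C^2(\|Hd\|^2+\|d_{U^c}\|^2)$. As $K\rho\le1$, it follows that
\begin{equation}
\|Hd\|^2+K\rho\|d_{U^c}\|^2-\rho\|d\|^2\ge\Bigl(\frac{K\rho}{2C^2}-\rho\Bigr)\|d\|^2=3\rho\|d\|^2 .
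\end{equation}
So $\frac12\|Hz\|^2+\rho\Psi(z)$ is $3\rho$-strongly convex near $x$. This proves (a).

(b) The inequality is clear. By \eqref{eqn:G}, equality holds whenever
\begin{equation}
4\|x-\Delta(Hx)\|^2/\gamma^2+N(x)\le\kappa n .
\end{equation}
At $x=\bar x$, this holds w.h.p.\ with a margin of $(\kappa-p)n/2$, by \eqref{eqn:acc} and the law of large numbers. The map $x\mapsto\Delta(Hx)$ has a bounded Lipschitz constant, and $|N(x)-N(\bar x)|\le2\sqrt n\|x-\bar x\|/\gamma$. The inequality therefore persists on a ball of radius $c\sqrt n$ for a small constant $c$.
\end{proof}
\end{prop}

We remark that $f+F$ now has the strong convexity that \cite{bay15} requires of the data term. In particular, we are free to add the firm-threshold penalty.

\section{Sparse Signals (Proofs of Prop.~\ref{prop:sparse} and Prop.~\ref{prop:limit})}\label{sec:sparse}
\subsection{Choice of the Penalty}
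Let $\A=\{0\}$, fix $p<\kappa<\delta$, and take $C$, $K$ as above. Set
\begin{equation}
A=16KB_0^2/\varepsilon,\qquad\iota=\bigl(\varepsilon/(8KA)\bigr)^2 .
\end{equation}
Choose $t_0>0$ with $\Pb(0<|X|<2t_0)<\iota/2$. Under the assumption in Prop.~\ref{prop:sparse}(c), choose it so that this probability is zero. Apply Prop.~\ref{prop:F} with $\gamma=t_0/(K+1)$, and define
\begin{equation}
g(x)=F(x)+\sum_iP_{\rho t_0,\rho}(x_i),\qquad R(x)=\rho\Psi(x)+\sum_iP_{\rho t_0,\rho}(x_i).
\end{equation}
Then $g$ is admissible with modulus $2\rho$. Also $g\ge R$, with equality within distance $c\sqrt n$ of $\bar x$.

The function $R$ is separable and $2\rho$-weakly convex. Each of its terms has one-sided slopes $\pm\rho t_0$ at zero, has slope at most $2\rho t_0$ in magnitude, and is constant beyond $t_0$. Let $S$ be the support of $\bar x$, so that $|S|\le\kappa n$ w.h.p. Suppose $x$ is supported in $S$ and $\|x-\bar x\|\le c\sqrt n$, and let $k(x)$ be the number of $i\in S$ with $|x_i|<t_0$. The subgradient inequality for $R$ gives, for all $d$,
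\begin{equation}\label{eqn:sub}
g(x+d)-g(x)\ge\rho t_0\Bigl(\|d_{S^c}\|_1-2\sqrt{k(x)}\,\|d\|\Bigr)-\rho\|d\|^2 .
\end{equation}

\subsection{Proof of Prop.~\ref{prop:sparse}}
(a) On the feasible set, $\|Hx\|$ is constant, so $g$ is strongly convex there. For $d\in\ker H$, \eqref{eqn:NSP} gives $\|d_{S^c}\|_1\ge\sqrt n\|d\|/C$. W.h.p., $k(\bar x)\le\iota n<n/(4C^2)$. By \eqref{eqn:sub}, $\bar x$ is a local minimizer on the feasible set, and hence the unique minimizer.

(c) Here $k(\bar x)=0$. If $u=0$, then \eqref{eqn:sub} gives $h(\bar x+d)-h(\bar x)\ge-\rho\|d\|^2$. Since $h$ is convex, $\bar x$ is its minimizer. Up to a constant, noise changes $h$ by the linear function $-\langle H^Tu,x\rangle$. By strong convexity, the minimizer moves by at most $B_0\|u\|/(2\rho)$.

(b) Let $C_0=A/(\rho t_0)$ and $\tau=A\sigma$. W.h.p., $\|u\|\le\sigma\sqrt n$, so \eqref{eqn:NSP} with $U=S$ gives $\|x^\circ-\bar x\|\le C\sigma\sqrt n$. Choose $\sigma_0$ so that
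\begin{equation}
C_0\sigma_0\le1,\qquad C\sigma_0\le c,\qquad C^2\sigma_0^2/t_0^2\le\iota/2 .
\end{equation}
Then \eqref{eqn:sub} applies at $x^\circ$. An index counted by $k(x^\circ)$ has either $0<|\bar x_i|<2t_0$ or $|x_i^\circ-\bar x_i|>t_0$. Hence $k(x^\circ)\le\iota n$ w.h.p.

Let $\xi=H^T(y-Hx^\circ)$, which vanishes on $S$. Given $H$ and $S$, the vector $\xi$ is the image of $u$ under a linear map of norm at most $B_0$. Thus
\begin{equation}
\E(|\xi_i|-\tau/2)_+^2\le4\,\E\xi_i^4/\tau^2\le12B_0^4\sigma^2/A^2 .
\end{equation}
By Gaussian concentration, $\|(|\xi|-\tau/2)_+\|\le4B_0^2\sigma\sqrt n/A$ w.h.p. Setting $e=\|(|\xi|-\tau/2)_+\|+2\tau\sqrt{k(x^\circ)}$, we obtain
\begin{equation}\label{eqn:e}
2Ke\le\varepsilon\sigma\sqrt n<\tau\sqrt n .
\end{equation}

Let $x^\circ+d$ be any point on the segment from $x^\circ$ to $\hat x$. By convexity, its cost $f+C_0\sigma g$ does not exceed that of $x^\circ$. Expanding $f$ and using \eqref{eqn:sub}, we find
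\begin{equation}\label{eqn:basic}
\tfrac12\|Hd\|^2+\tfrac\tau2\|d_{S^c}\|_1\le e\|d\|+\rho\|d\|^2 .
\end{equation}
By \eqref{eqn:NSP}, either $\|Hd\|\ge\|d\|/(2C)$ or $\|d_{S^c}\|_1\ge\sqrt n\|d\|/(2C)$. If $\|d\|\le\tau\sqrt n$, then in both cases the left side of \eqref{eqn:basic} is at least $\|d\|^2/K$. Since $\rho\le1/(2K)$, this forces $\|d\|\le2Ke$.

Thus no point of the segment has $2Ke<\|d\|\le\tau\sqrt n$. In view of \eqref{eqn:e}, we conclude that $\|\hat x-x^\circ\|\le2Ke\le\varepsilon\sigma\sqrt n$. \qed

\subsection{Proof of Prop.~\ref{prop:limit}}
The entries of $\Lambda\bar x$ are independent copies of $X'=\Lambda_{11}X$, and $\Pb(X'\ne0)=p$. We show that the AMP threshold of $X'$ is less than $\delta$ for large $M$.

Fix $0<\zeta<(\delta-p)/3$. Let $\mathcal R(\mu)$ be the mean squared error in estimating $\mu$ by hard-thresholding $\mu+Z$, with the threshold so large that $\mathcal R(0)<\zeta$. The function $\mathcal R$ is continuous and tends to $1$ as $|\mu|\to\infty$. It is therefore bounded, and there are $0<\mu_0<\mu_1$ such that $\mathcal R(\mu)\le1+\zeta$ unless $\mu_0\le|\mu|\le\mu_1$.

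For any $\omega$ and any value of $X$, the event $\mu_0\le|X'|/\omega\le\mu_1$ has conditional probability at most $\log(\mu_1/\mu_0)/M$. So for $X'$,
\begin{equation}
\frac{\mmse(\omega)}{\omega^2}\le\E\,\mathcal R(X'/\omega)\le\zeta+p(1+\zeta)+\frac{\log(\mu_1/\mu_0)}M\sup\mathcal R .
\end{equation}
The right side is less than $\delta$ for some $M=M(p,\delta)$.

Let $g'$ be the penalty given by Prop.~\ref{prop:sparse} for $H$ and $X'$, and put $g(x)=g'(\Lambda x)$. The change of variables $x'=\Lambda x$ carries the minimizers and the oracle estimate of one problem to those of the other. Since $\Lambda\succeq I$, the strong convexity and the error bounds carry over. If the non-zero values of $X$ are bounded away from zero, so are those of $X'$. \qed

\section{Finite Alphabets (Proof of Prop.~\ref{prop:bayes})}\label{sec:bayes}
Let $\A$ be the set of values of $X$, and let $\mathcal I$ be the smallest interval containing it. Apply Prop.~\ref{prop:F} with $\kappa=\delta/2$ and $\gamma=\ell/(2K+2)$. This fixes $F$, $\rho$ and $c$. Everything below holds for sufficiently small $\sigma$, and implied constants depend only on $\delta$ and the law of $X$.

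\subsection{The Scalar Problem}
The limit $\omega$ of \eqref{eqn:SE} solves
\begin{equation}\label{eqn:fix}
\omega^2=\sigma^2+\mmse(\omega)/\delta .
\end{equation}
Every solution satisfies $\sigma^2\le\omega^2\le\sigma^2/(1-\damp/\delta)$. Rounding to the nearest point of $\A$ shows that $\mmse(\omega)$ is exponentially small in $1/\omega^2$. Its derivative with respect to $\omega^2$ is $\omega^{-4}\,\E\bigl[\Var(X|X+\omega Z)^2\bigr]$ \cite{guo11}, which is also exponentially small. Therefore \eqref{eqn:fix} has a unique solution.

It is known that when \eqref{eqn:fix} has a unique solution, the normalized mean squared error of $\E[\bar x\,|\,y,H]$ tends to $\mmse(\omega)=\eamp(\sigma)$ \cite{bar20,ree19}. This gives the last claim in Prop.~\ref{prop:bayes}. It remains to attain this value.

Let $\beta=\sigma^2/\omega^2$, so that $\beta\le1$ and $\beta\to1$ as $\sigma\to0$. Let $\pi$ be the law of $X$, let $\pi_v$ be its conditional law given $X+\omega Z=v$, and let $\eta(v)$ be the mean of $\pi_v$. Then $\eta'(v)=\Var(\pi_v)/\omega^2$, and $\eta$ is a smooth increasing bijection from $\R$ onto the interior of $\mathcal I$. Define $r$ by
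\begin{align}
r(\eta(v))&=\beta\Bigl(-\omega^2\log\E\,e^{-(v-X)^2/(2\omega^2)}-\tfrac12(v-\eta(v))^2\Bigr)\nonumber\\
&=\beta\Bigl(\tfrac12\Var(\pi_v)+\omega^2\KL(\pi_v\|\pi)\Bigr).\label{eqn:r}
\end{align}
The second form shows that $r$ extends continuously to $\mathcal I$, with $0\le r\le O(1)$. Differentiating the first form gives
\begin{equation}\label{eqn:rprime}
r'(\eta(v))=\beta\,(v-\eta(v)),\qquad r''(\eta(v))=\beta\Bigl(\frac1{\eta'(v)}-1\Bigr)\ge-1+c_0\omega^2,
\end{equation}
where $c_0=4/|\mathcal I|^2$.

If $|v-a|\le\ell/4$ for some $a\in\A$, then $\pi_v$ gives mass $O(e^{-\ell^2/(4\omega^2)})$ to the other points of $\A$. For such $v$,
\begin{equation}\label{eqn:well}
|\eta(v)-a|\le\omega^4,\qquad r(\eta(v))=O(\omega^2),\qquad r''(\eta(v))\ge\omega^{-3}.
\end{equation}

We will see that AMP approaches a stationary point of $f+\sum_ir(x_i)$. However, the curvature of $r$ comes close to $-1$, whereas $F$ offers only $3\rho$. We therefore split $r$ into a mildly non-convex part and a remainder that is needed on very few entries.

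\subsection{Splitting the Scalar Penalty}
Let $v_0=\rho\ell/50$ and $\mathcal C=\{\eta(v):\dist(v,\A)\le v_0\}$. Let $\vartheta$ be a piecewise quadratic $C^1$ function with
\begin{equation}
\vartheta''(t)=\begin{cases}\omega^{-3}-\rho,&\dist(t,\A)<\omega^4,\\-\rho,&\dist(t,\A)>\omega^4.\end{cases}
\end{equation}

\begin{lem}\label{lem:tangent}
For each $t\in\mathcal C$, the tangent to $r-\vartheta$ at $t$ lies below $r-\vartheta$ on $\mathcal I$.
\begin{proof}
Write $\chi=r-\vartheta$ and $t=\eta(v)$, where $|v-a|\le v_0$ and $a\in\A$. By \eqref{eqn:rprime} and \eqref{eqn:well}, $|r'(t)|\le2v_0$. We consider interior points $t'>t$ of $\mathcal I$; the other side is symmetric. Note that
\begin{equation}\label{eqn:theta}
\vartheta'(t')-\vartheta'(t)\le2|\A|\,\omega-\rho\,(t'-t).
\end{equation}
On $[t,\eta(a+\ell/4)]$, the function $\chi$ is convex by \eqref{eqn:well}. For $\eta(a+\ell/4)\le t'\le a+\ell/8$, we have $r'(t')\ge\beta\ell/8$ by \eqref{eqn:rprime}, so
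\begin{equation}
\chi'(t')-\chi'(t)\ge\beta\ell/8-2v_0-O(\omega)>0 .
\end{equation}
This proves the claim up to $a+\ell/8$. Beyond that point, $z=t'-t\ge\ell/9$. Using $r\ge0$, \eqref{eqn:well} and \eqref{eqn:theta},
\begin{equation}
\chi(t')-\chi(t)-\chi'(t)z\ge z\Bigl(\frac{\rho z}2-2v_0-O(\omega)\Bigr)-O(\omega^2).
\end{equation}
The right side is positive, since $\rho z/2\ge\rho\ell/18$ and $2v_0=\rho\ell/25$.
\end{proof}
\end{lem}

Let $\tilde r$ be the sum of $\vartheta$ and the supremum of the tangents in Lemma~\ref{lem:tangent}. Then $\tilde r-\vartheta$ is convex, so $\tilde r$ is $\rho$-weakly convex. The remainder $q=r-\tilde r$ is non-negative on $\mathcal I$ and vanishes on $\mathcal C$. Any one tangent shows that $\tilde r\ge-2v_0|\mathcal I|-\rho|\mathcal I|^2/2$ on $\mathcal I$, so $q=O(1)$.

Let $k=\lfloor\omega^{14}n\rfloor$, and let $Q(x)$ be the sum of the $k$ largest values among $q(x_1),\dots,q(x_n)$. Our penalty is
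\begin{equation}\label{eqn:gB}
g(x)=\sum_i\tilde r(x_i)+\max\bigl\{Q(x),\ F(x)-\omega^{14}n\bigr\}\qquad\text{for }x\in\mathcal I^n,
\end{equation}
with $g=+\infty$ outside $\mathcal I^n$. Evaluating it requires one evaluation of $F$ and one sort.

\subsection{Convexity of the Cost}
\begin{lem}\label{lem:cvx}
W.h.p., $\frac12\|Hx\|^2+g(x)$ is $(c_0\omega^2/2)$-strongly convex. Hence $g$ is admissible.
\begin{proof}
By continuity, it suffices to apply Lemma~\ref{lem:local} in the interior of $\mathcal I^n$. Fix a point $x$ there. If the second entry attains the maximum in \eqref{eqn:gB}, keeping that entry gives a minorant with modulus $3\rho-\rho\ge c_0\omega^2/2$.

Suppose instead that $Q(x)$ attains the maximum, and let $S$ be a set of $k$ indices that realizes $Q(x)$. Then
\begin{equation}\label{eqn:minor}
g_S(z)=\sum_{i\in S}r(z_i)+\sum_{i\notin S}\tilde r(z_i)
\end{equation}
lies below $g$ and equals $g$ at $x$. Moreover,
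\begin{equation}
\rho\Psi(x)\le F(x)\le\omega^{14}n+Q(x)=O(\omega^{14}n).
\end{equation}
Each index with $\dist(x_i,\A)\ge\omega^4$ contributes at least $K\omega^8/2$ to $\Psi(x)$. These indices, together with $S$, therefore form a set $U$ of size $O(\omega^6n)$. Near $x$, the terms of $g_S$ have curvature at least $-1+c_0\omega^2$ on $U$, and at least $\omega^{-3}-\rho$ outside $U$.

For fixed small $\nu$, w.h.p.\ every submatrix of $H$ with at most $\nu n$ columns has least singular value at least $1-O(\sqrt{\nu\log(1/\nu)})$ \cite{fou13}. With $\nu$ of order $\omega^6$, this gives $\|Hd_U\|^2\ge(1-\omega^{5/2})\|d_U\|^2$. We also use the inequality $\|a+b\|^2\ge(1-\zeta)\|a\|^2-\|b\|^2/\zeta$ with $\zeta=\omega^{5/2}$. Together they yield
\begin{align}
&\|Hd\|^2+(c_0\omega^2-1)\|d_U\|^2+(\omega^{-3}-\rho)\|d_{U^c}\|^2\nonumber\\
&\qquad\ge(c_0\omega^2-2\omega^{5/2})\|d_U\|^2+(\omega^{-3}-\rho-B_0^2\omega^{-5/2})\|d_{U^c}\|^2\ge\tfrac12c_0\omega^2\|d\|^2 .
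\end{align}
So $\frac12\|Hz\|^2+g_S(z)$ has the required modulus near $x$.
\end{proof}
\end{lem}

\subsection{Locating the Minimizer}
For the analysis only, run \eqref{eqn:AMP} on $y$, with $\eta_j$ the posterior mean at noise level $\omega_j$. Write $a\approx b$ if $\|a-b\|/\sqrt n\to0$ in probability when first $n\to\infty$ and then $j\to\infty$.

We recall why $\E Z_iZ_j=\omega_j^2$ for $i\le j$. If this holds up to index $j$, then $X+Z_j$ is a sufficient statistic for $X$ given $X+Z_0,\dots,X+Z_j$. Hence $X-X_{j+1}$ is orthogonal to $X_0,\dots,X_{j+1}$, and \eqref{eqn:cov} gives the identity for $j+1$.

It follows that $\E(Z_j-Z_{j-1})^2=\omega_{j-1}^2-\omega_j^2\to0$. By Lemma~\ref{lem:SE}, $v^j\approx v^{j-1}$ and $z^j\approx z^{j-1}$. Also, $b_j=\mmse(\omega_j)/(\delta\omega_j^2)\to1-\beta$ by \eqref{eqn:fix}.

Let $\tilde x=\eta(v^j)$. The $\eta_j$ are uniformly bounded and converge locally uniformly to the Lipschitz function $\eta$. By Lemma~\ref{lem:SE}, $\tilde x\approx x^j$, and $\|\tilde x-\bar x\|^2/n$ tends to $\mmse(\omega)$ in the same double limit.

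Both $\mmse(\omega)$ and $\Pb(2\omega|Z|\ge v_0)$ are exponentially small. For large fixed $j$, the following therefore hold w.h.p.
\begin{enumerate}[(i)]
\item Fewer than $k$ entries of $\tilde x$ lie outside $\mathcal C$.
\item We have $\|\tilde x-\bar x\|\le c\sqrt n$, and $F(\tilde x)=\rho\Psi(\tilde x)\le\rho K\|\tilde x-\bar x\|^2/2<\omega^{14}n$.
\end{enumerate}
Let $S$ be a set of $k$ indices containing those in (i). Since $q\ge0$ vanishes on $\mathcal C$, the set $S$ realizes $Q(\tilde x)$. By (ii), the function $g_S$ in \eqref{eqn:minor} equals $g$ at $\tilde x$.

For $i\notin S$, the function $\tilde r$ lies between $r$ and the sum of $\vartheta$ and the tangent at $\tilde x_i$. Hence $\tilde r'(\tilde x_i)=r'(\tilde x_i)$. So $f+g_S$ is a minorant of the convex function $h$ that touches it, and is differentiable, at $\tilde x$. Its gradient is thus a subgradient of $h$. By \eqref{eqn:rprime} and \eqref{eqn:AMP}, this subgradient is
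\begin{equation}
\beta(v^j-\tilde x)-H^T(y-H\tilde x)\approx\beta H^Tz^j-H^T(z^j-b_{j-1}z^{j-1})\approx0 .
\end{equation}
The modulus in Lemma~\ref{lem:cvx} depends on neither $n$ nor $j$, so $\hat x\approx\tilde x$. Since $\hat x$ does not depend on $j$, we conclude that $\|\hat x-\bar x\|^2/n\to\mmse(\omega)$ in probability. \qed

\section{Convergence Speed of the Algorithm (Proof of Prop.~\ref{prop:DR})}\label{sec:DR}
Let $W=\alpha^{-1}I-H^TH$ and $E=I+\alpha H^TH$. These matrices commute, and
\begin{equation}\label{eqn:metric}
W\succeq\frac1{2\alpha}I,\qquad E\succeq I,\qquad\frac3{4\alpha}I\preceq WE\preceq\frac1\alpha I .
\end{equation}
We write $\|d\|_W^2=\langle d,Wd\rangle$. Let $x=x^j$ and $v=J_{\alpha g}(2x-z^j)$. Since $z^j=x+\alpha\nabla f(x)$, we have $v=J_{\alpha g}(x-\alpha\nabla f(x))$. As $f$ is quadratic, this says that $v$ is the unique minimizer of $h+\frac12\|\cdot-x\|_W^2$. Thus $W(x-v)\in\partial h(v)$, and strong convexity gives
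\begin{equation}\label{eqn:mono}
\langle W(x-v),v-\hat x\rangle\ge s\|v-\hat x\|^2 .
\end{equation}

The iteration \eqref{eqn:DR} reads $z^{j+1}=z^j+2\lambda(v-x)$, that is, $x^{j+1}=x+2\lambda E^{-1}(v-x)$. Expanding the square and using \eqref{eqn:mono},
\begin{align}
\|x^{j+1}-\hat x\|_{WE}^2&=\|x-\hat x\|_{WE}^2+4\lambda\langle W(v-x),x-\hat x\rangle+4\lambda^2\|v-x\|_{WE^{-1}}^2\nonumber\\
&\le\|x-\hat x\|_{WE}^2-4\lambda(1-\lambda)\|v-x\|_W^2-4\lambda s\|v-\hat x\|^2 .
\end{align}
We have $\|v-x\|^2+\|v-\hat x\|^2\ge\frac12\|x-\hat x\|^2$. By \eqref{eqn:metric}, the decrease is therefore at least $\lambda(1-\lambda)\min(1,2\alpha s)\|x-\hat x\|_{WE}^2$. Iterating and using \eqref{eqn:metric} once more gives the claim. \qed

For an admissible $g$, each evaluation of $J_{\alpha g}$ is a strongly convex problem whose objective has polynomial-time values and subgradients.

\section{Outlook}\label{sec:outlook}
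We showed that requiring a convex cost does not prevent penalized least squares from reaching the AMP threshold. With scaled columns it reaches the information-theoretic threshold, and for finite alphabets in weak noise it reaches the Bayes error. The penalty has to be adapted to the matrix and to the law of the signal, but not to the observations.

These results concern what convex formulations can achieve, and we do not claim a practical advantage over AMP. The modulus in Lemma~\ref{lem:G} decreases at least exponentially with the number of layers. The noise levels $\sigma_0$ and the convergence rate obtained here are therefore poor, even though they do not depend on $n$. It would be useful to know how much can be gained with only one or two layers.

We also do not know whether the term $\delta^2\sigma^2/(1-\delta)$ in Prop.~\ref{prop:any} can always be removed. This term arises in the row space of $H$, where convexity is a real restriction, because it forces the map $y\mapsto H\hat x$ to be monotone. Prop.~\ref{prop:bayes} removes it in one regime, and the general case remains open.

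\begin{thebibliography}{99}
\bibitem{bay15} \.I.~Bayram and I.~W. Selesnick, ``The Douglas-Rachford algorithm for weakly convex penalties,'' arXiv:1511.03920, 2015.
\bibitem{bar20} J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{bay11} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{bel18} P.~C. Bellec, ``The noise barrier and the large signal bias of the Lasso and other convex estimators,'' arXiv:1804.01230, 2018.
\bibitem{ber20} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, 2020.
\bibitem{car20} M.~Carlsson, D.~Gerosa, and C.~Olsson, ``An unbiased approach to compressed sensing,'' \emph{Inverse Problems}, vol.~36, 2020.
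\bibitem{cel23} M.~Celentano, Z.~Fan, L.~Lin, and S.~Mei, ``Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models,'' arXiv:2311.08442, 2023.
\bibitem{cel22} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{don13} D.~L. Donoho, A.~Javanmard, and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{don09} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol.~106, 2009.
\bibitem{fou13} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{gri13} R.~Gribonval and P.~Machart, ``Reconciling `priors' \& `priors' without prejudice?'' in \emph{Proc. NeurIPS}, 2013.
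\bibitem{gu20} F.~Gu, A.~Askari, and L.~El~Ghaoui, ``Fenchel lifted networks: A Lagrange relaxation of neural network training,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{guo11} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{ivk24} M.~Ivkov and T.~Schramm, ``Semidefinite programs simulate approximate message passing robustly,'' in \emph{Proc. STOC}, 2024.
\bibitem{jos14} A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{krz12} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~F. Sun, and L.~Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol.~2, 2012.
\bibitem{ree19} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
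\bibitem{sch19} J.~Schwab, S.~Antholzer, and M.~Haltmeier, ``Deep null space learning for inverse problems: Convergence analysis and rates,'' \emph{Inverse Problems}, vol.~35, 2019.
\bibitem{sel17} I.~Selesnick, ``Sparse regularization via convex analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{sel14} I.~W. Selesnick and \.I.~Bayram, ``Sparse signal estimation by maximally sparse convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.
\bibitem{sel16} I.~W. Selesnick and \.I.~Bayram, ``Enhanced sparsity by non-separable regularization,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
\bibitem{tan26} B.~Tan, A.~Yang, and C.~Rush, ``Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs,'' arXiv:2608.07432, 2026.
\bibitem{the20} A.~Themelis and P.~Patrinos, ``Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, 2020.
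\bibitem{wu12} Y.~Wu and S.~Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{xie03} X.~Xie and H.~S. Seung, ``Equivalence of backpropagation and contrastive Hebbian learning in a layered network,'' \emph{Neural Comput.}, vol.~15, 2003.
\bibitem{zac19} C.~Zach and V.~Estellers, ``Contrastive learning for lifted networks,'' in \emph{Proc. BMVC}, 2019.
\end{thebibliography}

\end{document}
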